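\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp conductance bounds for deterministic-scan\\ Metropolis-within-Gibbs schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a coordinate-wise MCMC scheme with the Gibbs sampler that visits the coordinates in the same order. Ascolani, Roberts and Zanella proved that, under random scan, the ratio of the two conductances lies between the conditional conductance $\kappa$ and $1$. They left open the problem of finding tight bounds for deterministic scans. We show that for a deterministic scan of $d$ coordinates the ratio lies, up to universal constants, between $\max\{\kappa/\sqrt d,\kappa^2\}$ and $\min\{\sqrt d,\kappa^{-2}\}$, and that both ends are attained for every $d$ and $\kappa\le 1/2$. The bounds hold set by set, and $\kappa$ need only be controlled on a region of high probability. Moreover, $d$ can be replaced by the number of groups of conditionally independent updates. This last point rests on a second result: the conductance of a tensor product of positive semi-definite kernels is comparable to the smallest conductance of the factors, however many there are. For Bayesian hierarchical models we deduce a loss of conductance that is linear in $\kappa$, where the earlier bound was quadratic, and dimension-free mixing times for the deterministic scan.
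\end{abstract}

\section{Introduction}\label{sec:intro}

A Metropolis-within-Gibbs (MwG) scheme is obtained from a Gibbs sampler (GS) by replacing each draw from a full conditional with a Markov step that preserves it. Since the GS is often easier to analyse, one would like to know how much the replacement costs. Ascolani, Roberts and Zanella \cite{ARZ} answer this question in terms of the \emph{conditional conductance} $\kappa$, the smallest conductance among the conditional updates. If one coordinate, chosen at random, is updated at each iteration, their Theorem~1 and Corollary~1 give
\begin{equation}\label{eq:intro_arz}
\kappa\;\le\;\frac{\Phi_s(P)}{\Phi_s(G)}\;\le\;1 ,
\end{equation}
where $P$ and $G$ are the MwG and GS kernels and $\Phi_s$ is the $s$-conductance. They also allow $\kappa$ to be controlled only on a set of high probability, which is what makes the result usable together with posterior asymptotics.

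Implementations commonly run through the coordinates in a fixed order, and \eqref{eq:intro_arz} does not cover this case. As observed in \cite[Section~9]{ARZ}, a direct adaptation of the proof multiplies the conditional conductances of the $d$ updates, so that the bound decays exponentially in $d$. Finding tight bounds is posed there as an open problem. We solve it: for deterministic scans
\begin{equation}\label{eq:intro_new}
\frac1{10}\max\Big\{\frac{\kappa}{\sqrt d},\,\kappa^2\Big\}
\;\le\;\frac{\Phi_s(P)}{\Phi_s(G)}\;\le\;
6\min\Big\{\sqrt d,\,\frac1{\kappa^{2}}\Big\},
\end{equation}
and only the numerical constants can be improved. In particular, neither inequality in \eqref{eq:intro_arz} extends to deterministic scans, even up to a universal constant.

\subsection{Motivating example: hierarchical models}\label{sec:motivating}

Consider the two-level model
\begin{equation}\label{eq:hier}
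Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad
\theta_j\mid\psi\overset{\text{iid}}{\sim}p(\cdot\mid\psi),\qquad
\psi\sim p_0,\qquad j=1,\dots,J .
\end{equation}
The usual sampler updates $\psi$ and then makes one Metropolis step for each $\theta_j$. The variant that chooses at random between these two operations is analysed in \cite{ARZ}. There the $J$ local steps are combined through Cheeger's inequality, so the conductance ratio is bounded below by a multiple of $\kappa^2$. Inequality \eqref{eq:intro_new} with $d=J+1$ gives the same order when $J$ is large.

This square is unnecessary. Given $\psi$, the local steps do not interact. Our main theorem shows that any number of non-interacting updates counts as a single one in \eqref{eq:intro_new}, at the price of a universal constant. For model \eqref{eq:hier} the ratio is therefore at least a multiple of $\kappa$, for every $J$ and for both scans.

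\subsection{Contributions and structure of the paper}

Section~\ref{sec:conductance} fixes the notation. Section~\ref{sec:main} contains the main comparison (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}), which applies to deterministic, random and parallel scans, and its optimality (Theorem~\ref{thm:sharp}). Section~\ref{sec:products} treats tensor products (Theorem~\ref{thm:product}). Section~\ref{sec:applications} applies these results to hierarchical models and to sparse graphical models. The proofs, and the construction of the extremal examples, are in the Appendix.

\subsection{Related literature}\label{sec:literature}

The closest work is \cite{ARZ}, whose setting we adopt. Qin, Ju and Wang \cite{QJW} proved the analogue of \eqref{eq:intro_arz} for spectral gaps. For deterministic scans with two components, MwG and GS have been compared through spectral gaps by Qin \cite{Qin} and through weak Poincar\'e inequalities by Gao, Roberts and Wang \cite{GRW}. For general $d$, Kwon, Jones and Qin \cite{KJQ} and Kwon \cite{Kwon} relate the spectral gaps of random and deterministic scans, extending the work of Gaitonde and Mossel \cite{GM} on the GS. If all conditional updates have absolute spectral gap at least $\gamma$, Theorems 1.1 and 1.2 of \cite{Kwon} and Corollary~4 of \cite{QJW} together show that the gap of deterministic-scan MwG is at least $\gamma^2/(16d^2)$ times that of the corresponding GS. Conductance bounds for the exact deterministic-scan GS appear in \cite{He,GDK}.

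The terms $\kappa^{\pm2}$ in \eqref{eq:intro_new} come from an $L^2$ argument. The term $\kappa/\sqrt d$ and Theorem~\ref{thm:product} cannot be obtained by comparing spectral gaps, since the gap of a single update may already be of order $\kappa^2$. Their proofs use the following fact: if little mass leaves a set, its indicator stays close to $\{0,1\}$-valued throughout the scan.

Several tools are borrowed. Following the decrease of the $L^2$ norm along a scan is standard in the theory of subspace correction \cite{XZ}, and is used in \cite{GM,KJQ,Kwon}. The change of variables that turns an $L^2$ energy into an $L^1$ one is the Modica--Mortola device from the theory of phase transitions \cite{Modica}. The proof of Theorem~\ref{thm:product} adapts to Markov kernels a functional inequality of Bobkov and Houdr\'e \cite{BH}; see also \cite{Bobkov}. Further attributions are given where the ideas are used.

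\section{Conductance and mixing times}\label{sec:conductance}

All spaces are standard Borel and all sets and functions are measurable. Given a probability measure $\pi$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\|\cdot\|_1$ for the norm of $L^1(\pi)$. Let $R$ be a $\pi$-invariant kernel, not necessarily reversible, with adjoint $R^*$. Its flux through $A$ and its $s$-conductance, for $s\in[0,1/2)$, are
\[
R(\partial A)=\int_A R(x,A^c)\,\pi(\dd x),\qquad
\Phi_s(R)=\inf\Big\{\frac{R(\partial A)}{\pi(A)}\,:\,s<\pi(A)\le\frac12\Big\},
\]
with $\inf\emptyset=\infty$. This is the variant of the definition in \cite{LS93} that is used in \cite{ARZ}. We put $\Phi=\Phi_0$. If $X\sim\pi$ and $Y\sim R(X,\cdot)$, the Dirichlet form of $R$ is
\[
\sE_R(f)=\langle f,f-Rf\rangle=\tfrac12\,\E\big[(f(X)-f(Y))^2\big].
\]
Thus $\sE_R^{1/2}$ is a seminorm, $R(\partial A)=R(\partial A^c)=\sE_R(\one_A)$, and
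\begin{equation}\label{eq:energy}
2\sE_R(f)=\|f-R^*f\|^2+\big(\|f\|^2-\|R^*f\|^2\big),
\end{equation}
where both terms on the right are non-negative.

Let $t_{mix}(R,\epsilon,M)$ be the smallest $t$ such that $\|\mu R^t-\pi\|_{TV}<\epsilon$ for every probability measure $\mu\le M\pi$. Since deterministic scans are not reversible, we bound their mixing times through $RR^*$, as in \cite{Fill}. The next lemma is of a well-known type; compare \cite{ALPW}.

\begin{lemma}\label{lem:mixing}
Let $M\ge1$, $\epsilon\in(0,1)$ and $s=\epsilon^2/(2M^2)$. If $\Phi_s(RR^*)\ge\beta$ with $\beta\in(0,1]$, then
\[
t_{mix}(R,\epsilon,M)\le\big\lceil 8\beta^{-2}\log(M/\epsilon^2)\big\rceil .
\]
\end{lemma}

\section{Coordinate-wise MCMC with general scans}\label{sec:main}

Let $\pi$ be a probability measure on $\sX=\sX_1\times\dots\times\sX_d$, with full conditionals $\pi_i(\cdot\mid x_{-i})$. The kernel $G_i$ redraws $x_i$ from $\pi_i(\cdot\mid x_{-i})$. The kernel $P_i$ moves $x_i$ according to a kernel $P_i^{x_{-i}}$ on $\sX_i$. Both keep $x_{-i}$ fixed. As in \cite{ARZ}, we assume throughout that each $P_i^{x_{-i}}$ is reversible with respect to $\pi_i(\cdot\mid x_{-i})$ and positive semi-definite. The conditional conductance on $K\subseteq\sX$ is
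\[
\kappa(P,K)=\min_{1\le i\le d}\ \inf_{x\in K}\ \Phi\big(P_i^{x_{-i}}\big).
\]
Theorem~1 of \cite{ARZ} concerns a single update: for $0<\kappa\le\kappa(P,K)$ it gives
\begin{equation}\label{eq:arz}
\kappa\,\big(G_i(\partial A)-\pi(A\cap K^c)\big)\le P_i(\partial A)\le G_i(\partial A).
\end{equation}

We call a non-empty set $B\subseteq\{1,\dots,d\}$ a \emph{layer} if, for each $i\in B$, both $\pi_i(\cdot\mid x_{-i})$ and $P_i^{x_{-i}}$ depend on $x_{-i}$ only through $x_{-B}=(x_j)_{j\notin B}$. Every singleton is a layer. The coordinates in a layer are conditionally independent given $x_{-B}$. Hence $G_B=\prod_{i\in B}G_i$ is the conditional expectation given $x_{-B}$. Similarly, on each \emph{fibre} $\{y:y_{-B}=x_{-B}\}$ the kernel $P_B=\prod_{i\in B}P_i$ acts as the tensor product $\otimes_{i\in B}P_i^{x_{-i}}$.

A \emph{sweep} of \emph{depth} $\ell$ is a sequence $\sigma=(B_1,\dots,B_\ell)$ of layers, which may overlap or repeat. Its kernels are
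\[
P_\sigma=P_{B_1}\cdots P_{B_\ell},\qquad G_\sigma=G_{B_1}\cdots G_{B_\ell}.
\]
The deterministic scan $P_1\cdots P_d$ is a sweep of depth $d$. The sampler of Section~\ref{sec:motivating} is a sweep of depth $2$. Note also that $P_\sigma P_\sigma^*$ is a sweep of depth $2\ell$, so the results below can be combined with Lemma~\ref{lem:mixing}.

To localise to $K$, let $X_0\sim\pi$ and $X_t\sim G_{B_t}(X_{t-1},\cdot)$, and put
\[
\eta_\sigma(A,K)=\Pr\big(X_0\in A\text{ and }X_t\notin K\text{ for some }0\le t<\ell\big)\le\ell\,\pi(K^c).
\]
For $\ell=1$ this is the term $\pi(A\cap K^c)$ in \eqref{eq:arz}. The next theorem extends both inequalities in \eqref{eq:arz} to all sweeps.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a sweep of depth $\ell$, let $A,K\subseteq\sX$ and let $0<\kappa\le\min\{1,\kappa(P,K)\}$. Then
\begin{align}
P_\sigma(\partial A)&\ge\max\Big\{\frac{\kappa}{380\sqrt\ell},\,\frac{\kappa^2}{6}\Big\}\big(G_\sigma(\partial A)-\eta_\sigma(A,K)\big),\label{eq:lower}\\
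P_\sigma(\partial A)&\le6\min\Big\{\sqrt\ell\;G_\sigma(\partial A),\ \frac{G_\sigma(\partial A)+\eta_\sigma(A,K)}{\kappa^2}\Big\}.\label{eq:upper}
\end{align}
If all the layers are singletons, $380$ can be replaced by $10$.
\end{theorem}

\begin{remark}\label{rem:hetero}
Suppose that the updates in $B_t$ have conductance at least $\kappa_t\in(0,1]$ on $K$. The proof shows that $\kappa/\sqrt\ell$ in \eqref{eq:lower} can then be replaced by $(\sum_t\kappa_t^{-2})^{-1/2}$. This should be compared with the factor $\prod_t\kappa_t$ discussed in \cite{ARZ}.
\end{remark}

Because Theorem~\ref{thm:main} holds for each set, it passes to mixtures of sweeps and to approximate conductances.

\begin{corollary}\label{cor:main}
Let $\sigma$ be a random sweep of depth at most $\ell$, drawn independently of the state, and let $P=\E[P_\sigma]$ and $G=\E[G_\sigma]$. For $K$ and $\kappa$ as in Theorem~\ref{thm:main} and $s\in(0,1/2)$,
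\begin{align*}
\Phi_s(P)&\ge\max\Big\{\frac{\kappa}{380\sqrt\ell},\,\frac{\kappa^2}{6}\Big\}\Big(\Phi_s(G)-\frac{\ell\,\pi(K^c)}{s}\Big),\\
\Phi_s(P)&\le6\min\Big\{\sqrt\ell\;\Phi_s(G),\ \frac1{\kappa^2}\Big(\Phi_s(G)+\frac{\ell\,\pi(K^c)}{s}\Big)\Big\}.
\end{align*}
If $K=\sX$, the terms containing $\pi(K^c)$ are absent and $s=0$ is allowed. If all the layers are singletons, $380$ can be replaced by $10$.
\end{corollary}

The corollary contains \eqref{eq:intro_new}, and the same bounds for a scan in random order. With $\ell=1$ and singleton layers it gives back Corollary~1 of \cite{ARZ}, apart from the numerical constants.

\subsection{Tightness of the bounds}

Each of the four terms in \eqref{eq:intro_new} is needed. This remains so if we require the better of the two samplers to have conductance of order one.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ with the following property. Let $d\ge1$ and $\kappa\in(0,1/2]$, and write $P=P_1\cdots P_d$ and $G=G_1\cdots G_d$. For each of the statements below there are a target $\pi$ with $d$ coordinates and conditional updates with $\kappa(P,\sX)\ge\kappa$ such that the statement holds for all $s\in[0,1/2)$.
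\begin{enumerate}
\item[(a)] $\Phi_s(G)\ge c$ and $\Phi_s(P)\le C\max\{\kappa/\sqrt d,\,\kappa^2\}$.
\item[(b)] $\Phi_s(P)\ge c$ and $\Phi_s(G)\le C\max\{1/\sqrt d,\,\kappa^2\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The worst ratio moves from order $\kappa$ to order $\kappa^2$ as $d$ grows from $1$ to $\kappa^{-2}$, and further coordinates cost nothing. The best ratio grows like $\sqrt d$ until $d$ is of order $\kappa^{-4}$. Thus inexact updates can have a much larger conductance than exact ones, which by \eqref{eq:intro_arz} is impossible under random scan. The range $\kappa\le1/2$ is natural, since an exact draw from an atomless distribution has conductance $1/2$.
\end{remark}

\section{Conductance of independent products}\label{sec:products}

The constants in Theorem~\ref{thm:main} do not depend on the sizes of the layers because of the following result.

\begin{theorem}\label{thm:product}
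For $j=1,\dots,J$ let $R_j$ be a $\nu_j$-reversible and positive semi-definite kernel. Then
\[
\frac1{38}\min_{j}\Phi(R_j)\le\Phi\big(R_1\otimes\dots\otimes R_J\big)\le\min_{j}\Phi(R_j).
\]
\end{theorem}

\begin{remark}
Lemma~3 of \cite{ARZ} has $\min_j\Phi(R_j)^2/4$ on the left. Linear tensorization is known for the isoperimetric constant of a metric measure space \cite{BH}, and for Cartesian products of chains, in which one coordinate moves at each step \cite{HT}. In Theorem~\ref{thm:product} all the coordinates move together, so the flux is not a sum of one-dimensional fluxes. Positivity cannot simply be dropped: the deterministic flip on $\{0,1\}$ has conductance $1$, while its tensor square has conductance $0$.
\end{remark}

\section{Applications to high-dimensional models}\label{sec:applications}

\subsection{Hierarchical models}

Let $\pi_J$ be the posterior distribution of $(\psi,\theta_1,\dots,\theta_J)$ under model \eqref{eq:hier}. It is random through the data. Assume that the kernel which updates $\theta_j$ does not depend on the other local parameters. Then $\{\psi\}$ and $\{\theta_1,\dots,\theta_J\}$ are layers, and we denote their kernels by $P_\psi,G_\psi$ and $P_\theta,G_\theta$. Define
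\[
G_J=\tfrac12(G_\psi+G_\theta),\qquad P_J=\tfrac12(P_\psi+P_\theta),\qquad D_J=P_\psi P_\theta .
\]
Fix a set $S^*$ of values of $\psi$, put $K_J=\{\psi\in S^*\}$, and consider the following conditions as $J\to\infty$.
\begin{enumerate}
\item[(H1)] $\pi_J(K_J^c)\to0$ in probability.
\item[(H2)] For each $s\in(0,1/2)$ there is $g(s)>0$ such that $\Phi_s(G_J)\ge g(s)$ with probability tending to one.
\item[(H3)] There is $\kappa\in(0,1]$, independent of $J$ and of the data, such that each of the $J+1$ conditional updates has conductance at least $\kappa$ on $K_J$.
\end{enumerate}
Conditions (H1) and (H2) do not involve the Metropolis steps. Suppose that $p(\cdot\mid\psi)$ is an exponential family, that the data are generated by the model with parameter $\psi^*$, and that the regularity conditions (B1)--(B6) of \cite{ARZ} hold. Then (H1) holds for every neighbourhood $S^*$ of $\psi^*$ by the Bernstein--von Mises theorem, and (H2) is Theorem~5 of \cite{ARZ}. Condition (H3) is their condition (C), written for the individual updates.

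\begin{corollary}\label{cor:hier}
Assume (H1)--(H3), and fix $s\in(0,1/2)$, $M\ge1$ and $\epsilon\in(0,1)$. With probability tending to one,
\begin{equation}\label{eq:hier_cond}
\Phi_s(P_J)\ge\frac{\kappa}{400}\,\Phi_s(G_J),\qquad
\Phi_s(D_JD_J^*)\ge\frac{\kappa}{1200}\,\Phi_s(G_J),
\end{equation}
and, for a universal constant $C$,
\[
\max\big\{t_{mix}(P_J,\epsilon,M),\,t_{mix}(D_J,\epsilon,M)\big\}
\le\bigg\lceil\frac{C\log(M/\epsilon^2)}{\kappa^2\,g\big(\epsilon^2/(2M^2)\big)^2}\bigg\rceil .
\]
\end{corollary}

Theorem~4 of \cite{ARZ} is the first inequality in \eqref{eq:hier_cond} with $\kappa^2/8$ in place of $\kappa/400$. The mixing time bound derived from it is of order $\kappa^{-4}$ and concerns $P_J$ only.

\subsection{Sparse graphical models}

Suppose that there is a graph on $\{1,\dots,d\}$, of maximum degree $\Delta$, such that $\pi_i(\cdot\mid x_{-i})$ and $P_i^{x_{-i}}$ depend only on the coordinates adjacent to $i$. The classes of a proper colouring are layers, so a scan by colours can be given depth at most $\Delta+1$. Other orders may have depth $d$; an example is a time series scanned from left to right. The dependence on $\kappa$ is nevertheless linear for every order.

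\begin{proposition}\label{prop:sparse}
In this setting let $P=P_1\cdots P_d$, $G=G_1\cdots G_d$ and $0<\kappa\le\min\{1,\kappa(P,\sX)\}$. Then, for every $A\subseteq\sX$,
\[
P(\partial A)\ge\frac{\kappa}{6080\,(\Delta+2)^{9/2}}\;G(\partial A).
\]
\end{proposition}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:sharp} determine, up to universal constants, how far the conductance of a sweep can move when exact updates are replaced by inexact ones. The separation proposed in \cite{ARZ} between the quality of the conditional updates and the quality of the GS is therefore valid for deterministic scans too, uniformly in the dimension. The price of a poor conditional update depends on the depth of the sweep and not on the number of parameters.

We have not tried to optimise the numerical constants, and we do not know the best power of $\Delta$ in Proposition~\ref{prop:sparse}. Theorem~\ref{thm:sharp} is a statement about conductance, and we make no optimality claim for the mixing time bounds. Finally, the extremal targets have bottlenecks and strongly dependent coordinates. It would be interesting to know whether a bound linear in $\kappa$ and free of $d$ holds for well-conditioned log-concave targets.

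\begin{appendices}

\section{Proofs}

\subsection{Preliminary inequalities}

For $a\in[0,1]$ put
\[
v(a)=a(1-a),\qquad \phi(a)=3a^2-2a^3 .
\]
The map $\phi$ is an increasing bijection of $[0,1]$. For $a,b\in[0,1]$ and $r=|a-b|$, expanding gives
\begin{equation}\label{eq:phi_id}
|\phi(a)-\phi(b)|=r\,\big[3v(a)+3v(b)+r^2\big].
\end{equation}
The concave function $a\mapsto v(a)+v(a+r)$ equals $v(r)$ at both ends of $[0,1-r]$, so $v(a)+v(b)\ge v(r)$. Moreover $|v(a)-v(b)|=r|1-a-b|\le v(r)$. Since $r\le3v(r)+r^2\le3r$, we obtain
\begin{equation}\label{eq:phi_bounds}
r^2\le|\phi(a)-\phi(b)|\le6\,v(a)\,r+3r^2 .
\end{equation}
The identities $\phi(a)-a=(2a-1)v(a)$ and $v(\phi(a))=v(a)^2(3+4v(a))$, together with $v\le1/4$, give
\begin{equation}\label{eq:phi_close}
|\phi(a)-a|\le v(a),\qquad v(\phi(a))\le v(a).
\end{equation}
For a probability measure $\nu$ and a function $h$ with values in $[0,1]$ we also use
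\begin{equation}\label{eq:v}
v(\nu(h))=\nu(v(h))+\Var_\nu(h),\qquad\|v(h)\|^2\le\tfrac14\,\nu(v(h)).
\end{equation}

Let $R$ be $\nu$-reversible, $X\sim\nu$ and $Y\sim R(X,\cdot)$. Every bounded $u$ satisfies the co-area formula
\begin{equation}\label{eq:coarea}
\tfrac12\,\E|u(X)-u(Y)|=\int_\R R(\partial\{u>t\})\,\dd t .
\end{equation}
For bounded $h$ put $Dh(x)=\int|h(x)-h(y)|\,R(x,\dd y)$. If $m\in\R$ and $u=(h-m)|h-m|$, then $|u(x)-u(y)|\le|h(x)-h(y)|\,(|h(x)-m|+|h(y)-m|)$. Reversibility and Cauchy--Schwarz give
\begin{equation}\label{eq:square}
\tfrac12\,\E|u(X)-u(Y)|\le\langle|h-m|,Dh\rangle\le\|h-m\|\sqrt{2\sE_R(h)} .
\end{equation}

Parts (i) and (ii) of the next lemma are the usual proof of Cheeger's inequality \cite{LawS}. Part (iii) is linear in $\kappa$, and is useful for functions that are close to indicators.

\begin{lemma}\label{lem:cheeger}
Let $R$ be $\nu$-reversible with $\Phi(R)\ge\kappa>0$, and let $h$ be bounded with median $m$.
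\begin{enumerate}
\item[(i)] $\kappa\|h-m\|_1\le\frac12\E|h(X)-h(Y)|$.
\item[(ii)] $\kappa\|h-m\|^2\le\langle|h-m|,Dh\rangle$, and $\kappa^2\Var_\nu(h)\le2\sE_R(h)$.
\item[(iii)] If $0\le h\le1$, then $\kappa\Var_\nu(h)\le3\sqrt{\sE_R(h)\,\nu(v(h))/2}+\sE_R(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:coarea}, because $\int\min\{\nu(h>t),\nu(h\le t)\}\,\dd t=\|h-m\|_1$. For (ii), apply (i) to $u=(h-m)|h-m|$, which has median $0$, and use \eqref{eq:square} and $\Var_\nu(h)\le\|h-m\|^2$.

For (iii), note that $\phi(m)$ is a median of $\phi(h)$, and put $r=|h(X)-h(Y)|\le1$. By \eqref{eq:phi_bounds}, part (i) and \eqref{eq:phi_id},
\[
\kappa\|h-m\|^2\le\kappa\|\phi(h)-\phi(m)\|_1\le3\,\E\big[r\,v(h(X))\big]+\tfrac12\,\E[r^2].
\]
We conclude by Cauchy--Schwarz, using $\E[r^2]=2\sE_R(h)$ and \eqref{eq:v}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mixing}}

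\begin{proof}
The kernel $T=RR^*$ is reversible, and $T(\partial B)\ge\beta(\min\{\pi(B),\pi(B^c)\}-s)$ for every $B$. Let $0\le h\le M$ have median $m$. The function $u=(h-m)|h-m|$ takes values in an interval of length at most $M^2$. Hence \eqref{eq:coarea} and \eqref{eq:square} give
\[
\beta\big(\|h-m\|^2-sM^2\big)\le\|h-m\|\sqrt{2\sE_T(h)} .
\]
If $\Var_\pi(h)\ge\epsilon^2=2sM^2$, it follows that $\sE_T(h)\ge\beta^2\Var_\pi(h)/8$.

Let $\mu\le M\pi$ and let $h_t$ be the density of $\mu R^t$. Then $h_{t+1}=R^*h_t$, $0\le h_t\le M$ and $\Var_\pi(h_0)\le M$. Moreover $\Var_\pi(h_{t+1})=\Var_\pi(h_t)-\sE_T(h_t)$. Therefore $\Var_\pi(h_t)\le\max\{\epsilon^2,Me^{-t\beta^2/8}\}$. The claim follows from $\|\mu R^t-\pi\|_{TV}\le\frac12\Var_\pi(h_t)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}

\begin{proof}
The upper bound follows by considering sets that depend on one coordinate. For the lower bound, put $R=\otimes_jR_j$, $\nu=\otimes_j\nu_j$ and $\kappa=\min_j\Phi(R_j)$. We may assume $0<\kappa\le1$, since otherwise $\kappa=0$ or $\nu$ is a point mass. We let $R_j$, and the corresponding operator $D_j$, act on the $j$-th variable of functions on the product space.

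\emph{Step 1: a functional inequality.} Let $c=5/(4\kappa)$. We claim that every $h$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:bobkov}
v(\nu(h))\le\int\Big(v(h)^2+c^2\sum_{j=1}^J(D_jh)^2\Big)^{1/2}\dd\nu .
\end{equation}
Let first $J=1$, let $m\in[0,1]$ be a median of $h$, and put $u=|h-m|\le1$. Cauchy--Schwarz in $\R^2$ gives
\[
\big(v(h)^2+c^2(D_1h)^2\big)^{1/2}\ge\sqrt{1-u^2}\,v(h)+c\,u\,D_1h\ge v(h)-\frac{u^2}{4}+c\,u\,D_1h .
\]
By Lemma~\ref{lem:cheeger}(ii), $c\langle u,D_1h\rangle\ge\frac54\|u\|^2$. The right side of \eqref{eq:bobkov} is thus at least $\nu(v(h))+\|u\|^2$, which is at least $v(\nu(h))$ by \eqref{eq:v}.

We now argue by induction, as in \cite{BH,Bobkov}. Let $\E'$ denote integration over the first $J-1$ variables and put $\bar h=\E'h$. Then $\E'D_Jh\ge D_J\bar h$. By convexity of the Euclidean norm and the induction hypothesis,
\begin{align*}
\E'\Big(v(h)^2+c^2\sum_{j\le J}(D_jh)^2\Big)^{1/2}
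&\ge\bigg(\Big[\E'\Big(v(h)^2+c^2\sum_{j<J}(D_jh)^2\Big)^{1/2}\Big]^2+c^2\big[\E'D_Jh\big]^2\bigg)^{1/2}\\
&\ge\big(v(\bar h)^2+c^2(D_J\bar h)^2\big)^{1/2}.
\end{align*}
Integrating over the last variable and using the case $J=1$ proves \eqref{eq:bobkov}.

\emph{Step 2: smoothing the indicator.} Let $f=\one_A$, $p=R(\partial A)$ and $g=Rf$. Since $\nu(g)=\nu(A)=\|f\|^2$, \eqref{eq:energy} gives
\begin{equation}\label{eq:prod_w}
\nu(v(g))=\|f\|^2-\|g\|^2\le2p .
\end{equation}
The $R_j$ are commuting operators with $0\le R_j\le I$, and their product is $R$. Hence $(I-R_j)R^2\le(I-R_j)R_1\cdots R_{j-1}$, and the right sides add up to $I-R$. It follows that $\sum_j\sE_{R_j}(g)\le p$. Define
\[
\Gamma_j(x)=\int(g(x)-g(y))^2R_j(x,\dd y),\qquad\Gamma=\sum_j\Gamma_j .
\]
Then $\nu(\Gamma)=2\sum_j\sE_{R_j}(g)\le2p$.

\emph{Step 3: conclusion.} Let $h=\phi(g)$. By \eqref{eq:phi_bounds}, $D_jh\le6v(g)\Gamma_j^{1/2}+3\Gamma_j$. Therefore
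\[
\int\Big(\sum_j(D_jh)^2\Big)^{1/2}\dd\nu\le\int\big(6v(g)\Gamma^{1/2}+3\Gamma\big)\dd\nu\le6\sqrt{p/2}\,\sqrt{2p}+6p=12p,
\]
where we used \eqref{eq:v} and \eqref{eq:prod_w}. The function $v$ is $1$-Lipschitz, so \eqref{eq:bobkov}, \eqref{eq:phi_close} and \eqref{eq:prod_w} give
\[
\nu(A)\nu(A^c)=v(\nu(g))\le\|g-h\|_1+\nu(v(h))+12cp\le4p+\frac{15p}{\kappa}\le\frac{19p}{\kappa}.
\]
If $\nu(A)\le1/2$, this implies $p\ge\kappa\,\nu(A)/38$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\bar P_t=P_{B_t}$, $\bar G_t=G_{B_t}$, $f=\one_A$ and $p=P_\sigma(\partial A)$. Let $f_0=f$ and $f_t=\bar P_tf_{t-1}$, so that $f_\ell=P_\sigma^*f$.

\emph{Step 1: localisation.} Let $K_t=\{x:\bar G_t(x,K)>0\}$. This set is a union of fibres of $B_t$, each of which meets $K$. Moreover $\pi(K\setminus K_t)=\int_{K_t^c}\bar G_t(x,K)\,\pi(\dd x)=0$. Define the $\pi$-reversible kernels
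\[
H_t=\one_{K_t}\bar G_t+\one_{K_t^c}\bar P_t ,
\]
and let $q=(H_1\cdots H_\ell)(\partial A)$. Chains driven by $(H_t)$ and by $(\bar G_t)$, started from the same $X_0\sim\pi$, can be coupled so that they agree as long as $X_{t-1}\in K_t$. Since $X_{t-1}\sim\pi$, this holds almost surely whenever $X_{t-1}\in K$. Hence
\begin{equation}\label{eq:coupling}
|q-G_\sigma(\partial A)|\le\eta_\sigma(A,K).
\end{equation}

\emph{Step 2: comparing the two sweeps.} Let $g_0=f$, $g_t=H_tg_{t-1}$ and $z_t=f_t-g_t$. Since $\bar G_t\bar P_t=\bar G_t$, we can write
\[
u_t:=(\bar P_t-H_t)f_{t-1}=\one_{K_t}(f_t-\bar G_tf_t),\qquad V:=\sum_{t=1}^\ell\|u_t\|^2 .
\]
Both $\bar P_t$ and $\bar G_t$ commute with multiplication by $\one_{K_t}$, so $H_tu_t=0$. As $H_t$ is self-adjoint, $u_t$ is orthogonal to the range of $H_t$. From $f_t=H_tf_{t-1}+u_t$ and $z_t=H_tz_{t-1}+u_t$ we get
\begin{equation}\label{eq:pyth}
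\|H_tf_{t-1}\|^2=\|f_t\|^2-\|u_t\|^2,\qquad\|H_tz_{t-1}\|^2=\|z_t\|^2-\|u_t\|^2 .
\end{equation}
Each $H_t$ is a contraction, so the formula
\[
N(a;b_0,\dots,b_{\ell-1})^2=\|a\|^2+\sum_{t=1}^\ell\big(\|b_{t-1}\|^2-\|H_tb_{t-1}\|^2\big)
\]
defines a seminorm on $L^2(\pi)^{\ell+1}$. Telescoping, and using \eqref{eq:energy}, \eqref{eq:pyth} and $z_0=0$, we find
\begin{align*}
N(f_\ell-f;f_0,\dots,f_{\ell-1})^2&=2p+V,\\
N(g_\ell-f;g_0,\dots,g_{\ell-1})^2&=2q,\\
N(z_\ell;z_0,\dots,z_{\ell-1})^2&=V .
\end{align*}
The third vector is the difference of the first two, so $|\sqrt{2q}-\sqrt{2p+V}|\le\sqrt V$. Now $(\sqrt{2p+V}+\sqrt V)^2\le4(p+V)$ and $2p=(\sqrt{2p+V}-\sqrt V)(\sqrt{2p+V}+\sqrt V)$. We conclude that
\begin{equation}\label{eq:two_sided}
q\le2(p+V),\qquad p^2\le2q\,(p+V).
\end{equation}

\emph{Step 3: bounding $V$.} Put $e_t=\sE_{\bar P_t}(f_t)$ and $w_t=\pi(v(f_t))$. The spectrum of $\bar P_t$ lies in $[0,1]$, where $\lambda^2(1-\lambda)\le(1-\lambda^2)/2$. Hence $2e_t\le\|f_{t-1}\|^2-\|f_t\|^2$. Also $0\le f_t\le1$ and $\pi(f_t)=\pi(A)=\|f\|^2$, because $f$ is an indicator. By \eqref{eq:energy},
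\begin{equation}\label{eq:budget}
\sum_{t=1}^\ell e_t\le p,\qquad w_t=\|f\|^2-\|f_t\|^2\le\|f\|^2-\|f_\ell\|^2\le2p .
\end{equation}
The quantity $\|u_t\|^2$ is the integral over $K_t$ of the conditional variance of $f_t$ given $x_{-B_t}$. On each fibre contained in $K_t$, the kernel $\bar P_t$ is a tensor product of positive semi-definite kernels of conductance at least $\kappa$. We use this in two ways.

First, by Lemma~\ref{lem:cheeger}(ii), each factor has norm at most $1-\kappa^2/2$ on functions of mean zero, and hence so does the tensor product. Thus $\|u_t\|^2\le2e_t/\kappa^2$ and $V\le2p/\kappa^2$.

Second, by Theorem~\ref{thm:product}, the tensor product has conductance at least $\kappa'=\kappa/38$. For singleton layers we may take $\kappa'=\kappa$. Apply Lemma~\ref{lem:cheeger}(iii) on each fibre in $K_t$ and integrate, using Cauchy--Schwarz. With \eqref{eq:budget} this gives
\begin{equation}\label{eq:ut}
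\kappa'\|u_t\|^2\le3\sqrt{e_tw_t/2}+e_t\le4\sqrt{p\,e_t}.
\end{equation}
Summing over $t$, and using Cauchy--Schwarz and \eqref{eq:budget} once more, we get $V\le4p\sqrt\ell/\kappa'$. Altogether
\begin{equation}\label{eq:V}
2(p+V)\le p\,\min\Big\{\frac{10\sqrt\ell}{\kappa'},\,\frac6{\kappa^2}\Big\}.
\end{equation}
If $\kappa'$ in \eqref{eq:ut} depends on $t$, the same summation gives $V\le4p(\sum_t(\kappa'_t)^{-2})^{1/2}$, which yields Remark~\ref{rem:hetero}.

The first inequality in \eqref{eq:two_sided}, together with \eqref{eq:V} and \eqref{eq:coupling}, proves \eqref{eq:lower}. The second gives $p\le6q/\kappa^2$, which by \eqref{eq:coupling} is the second bound in \eqref{eq:upper}.

\emph{Step 4: the first bound in \eqref{eq:upper}.} Put $\tilde q=G_\sigma(\partial A)$, $\tilde g_0=f$, $\tilde g_t=\bar G_t\tilde g_{t-1}$ and $r_t=\|\tilde g_t-\tilde g_{t-1}\|$. The $\bar G_t$ are orthogonal projections, so, as in \eqref{eq:budget},
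\[
\sum_{t=1}^\ell r_t^2=\|f\|^2-\|\tilde g_\ell\|^2\le2\tilde q,\qquad\pi(v(\tilde g_t))\le2\tilde q .
\]
Let $h_t=\phi(\tilde g_t)$, so that $h_0=f$. By \eqref{eq:phi_id} and \eqref{eq:v},
\[
\sum_{t=1}^\ell\|h_t-h_{t-1}\|_1\le\sum_{t=1}^\ell\big(6r_t\sqrt{\tilde q/2}+r_t^2\big)\le(6\sqrt\ell+2)\,\tilde q .
\]
For $t\ge1$ the function $h_t$ depends only on $x_{-B_t}$, so $\bar P_th_t=h_t$. Since $\bar P_t$ is a contraction of $L^1(\pi)$,
\[
\|f_t-h_t\|_1=\|\bar P_t(f_{t-1}-h_t)\|_1\le\|f_{t-1}-h_{t-1}\|_1+\|h_t-h_{t-1}\|_1 .
\]
Hence $\|f_\ell-h_\ell\|_1\le(6\sqrt\ell+2)\tilde q$. Because $f$ is an indicator, $\|f-f_\ell\|_1=2p$ and $\|f-\tilde g_\ell\|_1=2\tilde q$. Finally $\|\tilde g_\ell-h_\ell\|_1\le2\tilde q$ by \eqref{eq:phi_close}. The triangle inequality gives $2p\le(6\sqrt\ell+6)\tilde q\le12\sqrt\ell\,\tilde q$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:main} and \ref{cor:hier}}

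\begin{proof}[Proof of Corollary \ref{cor:main}]
Since fluxes are non-negative, \eqref{eq:lower} and \eqref{eq:upper} remain true for sweeps of depth at most $\ell$, with $\eta_\sigma(A,K)$ replaced by $\ell\pi(K^c)$. The flux is linear in the kernel, so we may average these inequalities over $\sigma$. It remains to divide by $\pi(A)$ and take the infimum over sets with $s<\pi(A)\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hier}]
The kernel $P_J$ is a mixture of sweeps of depth $1$. The kernel $D_JD_J^*=P_\psi P_\theta P_\theta P_\psi$ is a sweep of depth $4$, whose Gibbs counterpart is $G'=G_\psi G_\theta G_\psi$. For $h\in L^2(\pi_J)$ put $a=\|h-G_\psi h\|$ and $b=\|(I-G_\theta)G_\psi h\|$. Then $\sE_{G'}(h)=a^2+b^2$ and $\|h-G_\theta h\|\le a+b$. Hence
\[
\sE_{G_J}(h)\le\tfrac12\big(a^2+(a+b)^2\big)\le\tfrac32\,\sE_{G'}(h).
\]
By (H3) and Corollary~\ref{cor:main},
\[
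\Phi_s(P_J)\ge\frac{\kappa}{380}\Big(\Phi_s(G_J)-\frac{\pi_J(K_J^c)}{s}\Big),\qquad
\Phi_s(D_JD_J^*)\ge\frac{\kappa}{760}\Big(\frac23\Phi_s(G_J)-\frac{4\pi_J(K_J^c)}{s}\Big).
\]
By (H1) and (H2), $\pi_J(K_J^c)/\Phi_s(G_J)\to0$ in probability, and \eqref{eq:hier_cond} follows. Since $P_J$ is positive semi-definite, $\Phi_s(P_JP_J^*)\ge\Phi_s(P_J)$. The mixing time bounds now follow from \eqref{eq:hier_cond} with $s=\epsilon^2/(2M^2)$, (H2) and Lemma~\ref{lem:mixing}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sparse}}

\begin{proof}
Let $P'$ be the product of $P_1,\dots,P_d$ in any other order. We claim that
\begin{equation}\label{eq:reorder}
\sE_{P'}(f)\le4(\Delta+2)^2\,\sE_P(f),\qquad f\in L^2(\pi).
\end{equation}
The argument combines a Cauchy--Schwarz step from \cite[Section~5.1]{Kwon} with the proof of the detectability lemma in \cite{AAV}.

Let $f_0=f$, $f_i=P_if_{i-1}$ and $a_i=\sE_{P_i}(f_{i-1})^{1/2}$. From $(I-P_i)^2\le I-P_i\le I-P_i^2$ and \eqref{eq:energy} we get $\|f_i-f_{i-1}\|\le a_i$ and $\sum_ia_i^2\le2\sE_P(f)$. Moreover
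\[
\sE_P(f)=\sum_i\langle f,(I-P_i)f_{i-1}\rangle\le\Big(\sum_i\sE_{P_i}(f)\Big)^{1/2}\Big(\sum_ia_i^2\Big)^{1/2},
\]
so that $\sE_P(f)\le2\sum_i\sE_{P_i}(f)$. This holds for every function and every order, and in particular for $P'$.

If $j$ is not adjacent to $i$, then $P_j$ commutes with $P_i$ and does not increase the seminorm $\sE_{P_i}^{1/2}$. If $j\sim i$, passing from $f_{j-1}$ to $f_j$ increases this seminorm by at most $\|f_j-f_{j-1}\|\le a_j$. Thus $\sE_{P_i}(f_d)^{1/2}\le a_i+\sum_{j\sim i}a_j$, and
\[
\sE_{P'}(f_d)\le2\sum_i\sE_{P_i}(f_d)\le2(\Delta+1)^2\sum_ja_j^2\le4(\Delta+1)^2\sE_P(f).
\]
Also $\sE_{P'}(f-f_d)\le2\|f-f_d\|^2\le4\sE_P(f)$. Adding the square roots of the last two bounds proves \eqref{eq:reorder}.

By relabelling, \eqref{eq:reorder} holds for any two orders, and it holds for the kernels $G_i$ as well. Let $\sigma$ be the sweep through the classes of a proper colouring with at most $\Delta+1$ colours. By Theorem~\ref{thm:main},
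\[
G(\partial A)\le4(\Delta+2)^2G_\sigma(\partial A)\le\frac{1520(\Delta+2)^{5/2}}{\kappa}P_\sigma(\partial A)\le\frac{6080(\Delta+2)^{9/2}}{\kappa}P(\partial A).\qedhere
\]
\end{proof}

\section{Extremal examples and proof of Theorem \ref{thm:sharp}}

We first show that any sequence of conditional updates, on any probability space, can be realised as a deterministic scan on a product space. We then build the examples on a space where the computations are Gaussian. In this appendix $\varpi=3.14\ldots$, and $\|R\|_0$ is the $L^2$ operator norm of $R$ on functions of mean zero. For a $\pi$-invariant kernel, $\sE_R(\one_A)\ge(1-\|R\|_0)\pi(A)\pi(A^c)$. Hence
\begin{equation}\label{eq:norm_cond}
\Phi_s(R)\ge\tfrac12(1-\|R\|_0),\qquad s\in[0,1/2).
\end{equation}

\subsection{Realising arbitrary updates as a deterministic scan}

Let $(\Omega,\nu)$ be a probability space, let $d\ge2$, and let $F_1,\dots,F_d$ be maps defined on $\Omega$. Let $E_t$ be the kernel that redraws $\omega$ from $\nu(\cdot\mid F_t)$. Let $R_t$ be a kernel that preserves $F_t$. Assume that on each level set of $F_t$ it is reversible for $\nu(\cdot\mid F_t)$, positive semi-definite, and of conductance at least $\kappa_0\in(0,1]$.

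\begin{lemma}\label{lem:lift}
There are a target $\pi$ on a product $\sX$ of $d$ spaces, conditional updates with $\kappa(P,\sX)\ge\kappa_0/4$, and a map $\omega:\sX\to\Omega$ carrying $\pi$ to $\nu$, such that the following holds. If $(\hat R,R)$ is either $(P_1\cdots P_d,\,R_1\cdots R_d)$ or $(G_1\cdots G_d,\,E_1\cdots E_d)$, then
\[
\hat R\big(\partial\,\omega^{-1}(A)\big)=R(\partial A)\quad\text{for all }A\subseteq\Omega,\qquad
\|\hat R\|_0\le\max\big\{\|R\|_0,\,3^{-1/2}\big\}.
\]
\end{lemma}

The construction uses additive secret sharing, in the manner of \cite{ISN}, so that $x_{-t}$ reveals $F_t(\omega)$ and nothing else about $\omega$. A quadratic encoding makes the auxiliary variables mix.

\begin{proof}
\emph{Encoding.} Let $\V=(\mathbb Z/3\mathbb Z)^{\mathbb N}$, with coordinate-wise sum and product. For $a\in\V$ let $\lambda_a$ be the law on the compact group $\V^2$ of $(U,a+U^2)$, where $U$ is uniform on $\V$. A sample from $\lambda_a$ determines $a$. We claim that
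\begin{equation}\label{eq:bias}
\Big|\int\chi\,\dd\lambda_a\Big|\le3^{-1/2}\qquad\text{for every non-trivial character $\chi$ of $\V^2$.}
\end{equation}
Indeed, let $\zeta$ be a primitive cube root of unity. The integral is a non-empty finite product of factors $\frac13\sum_{y=0}^2\zeta^{by+b'(a_n+y^2)}$ with $(b,b')\ne(0,0)$. Such a factor vanishes if $b'=0$, and it is a Gauss sum of modulus $3^{-1/2}$ otherwise.

\emph{The target.} Let $F_0$ be the identity of $\Omega$. Every standard Borel space embeds in $\V$, so we may regard $F_0,\dots,F_d$ as $\V$-valued. A point of $\sX$ is an array $(x_{t,j})$ of elements of $\V^2$, indexed by $1\le t\le d$ and $0\le j\le d$ with $j\ne t$. Its $t$-th coordinate $x_t$ is the $t$-th row. Let $S_j=\sum_{t\ne j}x_{t,j}$ be the sum of column $j$. We define $\pi$ in three stages.
\begin{enumerate}
\item Draw $\omega\sim\nu$.
\item Draw $S_j\sim\lambda_{F_j(\omega)}$, independently for $j=0,\dots,d$.
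\item Draw the columns independently, each uniformly among those with the prescribed sum.
\end{enumerate}
The variable $\omega$ is determined by $S_0$, and this defines the map $\omega(x)$.

\emph{The updates.} The vector $x_{-t}$ consists of the whole of column $t$ and of the other columns with one entry removed from each. The remaining entries of those other columns are independent and uniform, and they are independent of column $t$ and of $(\omega,S_0,\dots,S_d)$. Column $t$ determines $F_t(\omega)$, and given $F_t(\omega)$ it is independent of $(\omega,(S_j)_{j\ne t})$. Hence $G_t$ acts as follows: draw $\omega'\sim E_t(\omega,\cdot)$; then, independently for each $j\ne t$, draw $S_j'\sim\lambda_{F_j(\omega')}$ and add $S'_j-S_j$ to $x_{t,j}$. We define $P_t$ by the same rule with $R_t$ in place of $E_t$. On the null set of fibres where this is not defined, we use an exact draw from any version of the conditional.

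On each fibre, $P_t$ has the form $LR_tL^*$, where $L$ is the isometry $h\mapsto h\circ\omega$. It is therefore reversible and positive semi-definite. Take a subset of the fibre with conditional probability $a\le1/2$ and flux $p$, and let $h(\omega)$ be its conditional probability given $\omega$. Let $(\omega,\omega')$ be a stationary transition of $R_t$ on the relevant level set. Then
\[
p=\E\big[h(\omega)(1-h(\omega'))\big]=\E[v(h)]+\sE_{R_t}(h)\ge\E[v(h)].
\]
By symmetry and Lemma~\ref{lem:cheeger}(i), we also have $p\ge\frac12\E|h(\omega)-h(\omega')|\ge\kappa_0\Var(h)$. By \eqref{eq:v}, $a/2\le v(a)\le2p/\kappa_0$. Thus $\kappa(P,\sX)\ge\kappa_0/4$.

Along either scan, the successive values $\omega_0,\dots,\omega_d$ of $\omega(x)$ form the original chain on $\Omega$. This proves the identity for the fluxes. Given this path, all the sums drawn during the scan are independent, and each has a law of the form $\lambda_a$.

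\emph{The norm bound.} Let $\mathcal H$ be the compact group of arrays whose column sums all vanish. Translations by $\mathcal H$ preserve $\pi$ and commute with $\hat R$. The complex space $L^2(\pi)$ is therefore the orthogonal sum, over the characters $\chi$ of $\mathcal H$, of the $\hat R$-invariant subspaces
\[
\mathcal L_\chi=\{f:\ f(\cdot+y)=\chi(y)f\text{ for all }y\in\mathcal H\}.
\]
Extend $\chi$ to a character $\prod_{t,j}\chi_{t,j}(x_{t,j})$ of $\sX$. Then every $f\in\mathcal L_\chi$ has the form $f(x)=\chi(x)\,b(S_0,\dots,S_d)$.

Suppose that $\chi$ is non-trivial on $\mathcal H$. Then some column $j$ has two consecutive entries, in rows $t<t'$, with $\chi_{t,j}\ne\chi_{t',j}$. Let $\Sigma$ be the value of $S_j$ drawn at update $t$. Condition on the path $(\omega_0,\dots,\omega_d)$ and on all the other draws. The variable $\Sigma$ is added to $x_{t,j}$, is subtracted from $x_{t',j}$, and has no other effect on the final state. So the final value of $f$ depends on $\Sigma$ only through the factor $(\chi_{t,j}\overline{\chi_{t',j}})(\Sigma)$. By \eqref{eq:bias}, $|\hat Rf|\le3^{-1/2}\hat R|f|$, and hence $\|\hat Rf\|\le3^{-1/2}\|f\|$.

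Suppose that $\chi$ is trivial on $\mathcal H$, so that $f$ is a function of the column sums. Given the path, the final sums are independent with laws $\lambda_{F_j(\omega_d)}$. For $j<d$ this is because $S_j$ is redrawn at update $d$. For $j=d$ it is because $S_d$ is redrawn at update $d-1$ and $F_d(\omega_{d-1})=F_d(\omega_d)$. Hence $\hat Rf=(Rh)\circ\omega$, where $h(\omega)=\E_\pi[f\mid\omega]$. If $f$ has mean zero, this gives $\|\hat Rf\|\le\|R\|_0\|f\|$.
\end{proof}

\subsection{Two atoms joined by a Gaussian region}

Fix an integer $k\ge1$ and put $\delta=1/(2k)$. Let $\Omega=\R^2\cup\{+,-\}$. Let $\nu$ equal $\delta N(0,I_2)$ on the plane and give mass $(1-\delta)/2$ to each of the two extra points. Define $\xi:\Omega\to[-1,1]$ by
\[
\xi(z)=\max\{-1,\min\{1,z_1\}\}\quad\text{for }z\in\R^2,\qquad\xi(\pm)=\pm1,
\]
and let $E$ redraw the state from $\nu(\cdot\mid\xi)$. The set $A_0=\{\xi>0\}$ has measure $1/2$.

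For a unit vector $n\in\R^2$ and $\rho\in[0,1)$, let $U_{n,\rho}$ be the following kernel. It fixes the points $\pm$. On the plane it keeps the component orthogonal to $n$, and replaces $y=n^\top z$ by $\rho y+\sqrt{1-\rho^2}\,Z$ with $Z\sim N(0,1)$. Thus $U_{n,0}$ is the exact update for the map whose level sets are $\{+\}$, $\{-\}$ and the lines parallel to $n$.

On each such line, $U_{n,\rho}$ is a Gaussian autoregression. Its eigenfunctions are the Hermite polynomials, with eigenvalues $\rho^j$, so it is reversible and positive semi-definite. Its conductance is at least
\begin{equation}\label{eq:ar}
\kappa_0=\sqrt{1-\rho}\,/5 .
\end{equation}
To see this we use the rotation argument of \cite{KO}. Let $N=\lceil\varpi/\sqrt{8(1-\rho)}\,\rceil$ and $\alpha=\varpi/(2N)$, so that $\cos\alpha\ge1-\alpha^2/2\ge\rho$. For independent standard normal $Z,Z'$ put $Z_j=\cos(j\alpha)Z+\sin(j\alpha)Z'$. Then $Z_0$ and $Z_N$ are independent, so for $B\subseteq\R$
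\[
\Pr(Z\in B)\Pr(Z\notin B)\le\sum_{j=1}^N\Pr(Z_{j-1}\in B,\,Z_j\notin B).
\]
Each term is the flux through $B$ of the autoregression with parameter $\cos\alpha$. By the Hermite expansion it is at most the flux with parameter $\rho$. So the conductance is at least $1/(2N)\ge\sqrt{1-\rho}/5$.

Given unit vectors $n_1,\dots,n_m$, and with $e_1=(1,0)^\top$, define
\[
W_\rho=U_{n_1,\rho}\cdots U_{n_m,\rho},\qquad T_\rho=EW_\rho E,\qquad
r(\rho)=e_1^\top\prod_{i=1}^m\big(I_2-(1-\rho)n_in_i^\top\big)\,e_1 .
\]

\begin{lemma}\label{lem:base}
If $r=r(\rho)$ belongs to $[0,1)$, then
\[
\|T_\rho^k\|_0\le e^{-(1-r)/8},\qquad
\frac{T_\rho^k(\partial A_0)}{\nu(A_0)}\le\max\Big\{\sqrt{\frac{1-r}{k}},\ 1-r\Big\}.
\]
\end{lemma}

\begin{proof}
Write $T=T_\rho$. This operator vanishes on the orthogonal complement of the functions of $\xi$. If $W_\rho$ is started from $N(0,I_2)$, the initial and final values of $z_1$ form a standard Gaussian pair with correlation $r\ge0$. Hence $T$ is self-adjoint and positive semi-definite. Let $h$ be a function of $\xi$. On the plane it is a function $\bar h$ of $z_1$, with orthonormal Hermite coefficients $c_j$, and
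\begin{equation}\label{eq:hermite}
\sE_T(h)=\delta\sum_{j\ge1}(1-r^j)\,c_j^2 .
\end{equation}

Since $\Pr(Z>1)>1/8$, the law of $\xi$ under $\nu$ is at most $4$ times its law under $N(0,I_2)$. Thus $\Var_\nu(h)\le4\sum_{j\ge1}c_j^2$. By \eqref{eq:hermite}, $\|T\|_0\le1-\delta(1-r)/4=1-(1-r)/(8k)$, which gives the first claim.

For the second claim put $\tau=k(1-r)$ and $a=\min\{1,\sqrt\tau\}$. Let $f=2\one_{A_0}-1$ and $h=\max\{-1,\min\{1,\xi/a\}\}$. Since $\Pr(|Z|<a)\le a$, we have $\|f-h\|^2\le\delta a$. By \eqref{eq:hermite} and $1-r^j\le j(1-r)$,
\[
\sE_T(h)\le\delta(1-r)\,\E\big[\bar h'(Z)^2\big]\le\delta(1-r)/a .
\]
Using $I-T^k\le I$ and $I-T^k\le k(I-T)$, we obtain
\[
4\,T^k(\partial A_0)=\sE_{T^k}(f)\le2\|f-h\|^2+2k\,\sE_T(h)\le2\delta\Big(a+\frac\tau a\Big)\le4\delta\max\{\sqrt\tau,\tau\}.
\]
Since $\delta/\nu(A_0)=1/k$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

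\begin{proof}
Suppose that $k(m+1)+1\le d$. Since $E^2=E$, we can write $T_\rho^k=E(W_\rho E)^k$ as a product of exactly $d$ updates by appending copies of $E$. The product of the corresponding exact updates is $T_0^k$. Exact updates have conductance at least $1/2$, so Lemma~\ref{lem:lift} applies with $\kappa_0$ as in \eqref{eq:ar}. It produces deterministic scans $P$ and $G$ on $d$ coordinates with
\[
\kappa(P,\sX)\ge\sqrt{1-\rho}\,/20 .
\]
Let $(\hat R,r)$ be either $(P,r(\rho))$ or $(G,r(0))$. If $r\in[0,1)$, then Lemmas~\ref{lem:lift} and~\ref{lem:base}, \eqref{eq:norm_cond} and $3^{-1/2}<e^{-1/8}$ give, for all $s\in[0,1/2)$,
\begin{equation}\label{eq:both}
\frac{1-e^{-(1-r)/8}}{2}\le\Phi_s(\hat R)\le\max\Big\{\sqrt{\frac{1-r}{k}},\ 1-r\Big\}.
\end{equation}

\emph{Part (a).} Assume first that $d\ge3$ and $\kappa\le1/20$. Take
\[
m=1,\qquad n_1=e_1,\qquad\rho=1-400\kappa^2,\qquad k=\lfloor(d-1)/2\rfloor\ge d/4 .
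\]
Then $\kappa(P,\sX)\ge\kappa$, $r(\rho)=\rho$ and $r(0)=0$. By \eqref{eq:both},
\[
\Phi_s(G)\ge\tfrac12(1-e^{-1/8}),\qquad\Phi_s(P)\le\max\big\{40\kappa/\sqrt d,\ 400\kappa^2\big\}.
\]
If $d\le2$ or $\kappa>1/20$, let $\pi$ be uniform on $[0,1]^d$ and $P_i=(1-2\kappa)I+2\kappa G_i$. Then $\kappa(P,\sX)=\kappa$ and $\Phi_s(G)=1/2$. The set $\{x_1\le1/2\}$ shows that $\Phi_s(P)\le\kappa\le20\max\{\kappa/\sqrt d,\kappa^2\}$.

\emph{Part (b).} Let $m=\min\{d-2,\lfloor1/(800\kappa^2)\rfloor\}$ and assume first that $m\ge4$, so that $d\ge6$. We use slowly rotating directions, a standard slow example for products of projections (see \cite{RR,GM}). With $\alpha_i=2\varpi i/m$, take
\[
n_i=(-\sin\alpha_i,\cos\alpha_i)^\top,\qquad\rho=1-\frac1{2m},\qquad k=\Big\lfloor\frac{d-1}{m+1}\Big\rfloor\ge1 .
\]
Then $\kappa(P,\sX)\ge(800m)^{-1/2}\ge\kappa$. Moreover
\[
km\ge\frac{(d-1)m}{2(m+1)}\ge\frac d3,\qquad m\ge\min\Big\{\frac{2d}{3},\,\frac1{1000\kappa^2}\Big\}.
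\]

The matrix $I_2-n_in_i^\top$ is the projection onto $(\cos\alpha_i,\sin\alpha_i)^\top$. Hence $r(0)=\cos^m(2\varpi/m)\in[0,1)$ and $1-r(0)\le2\varpi^2/m\le20/m$. By \eqref{eq:both},
\[
\Phi_s(G)\le\max\Big\{\sqrt{\frac{60}{d}},\ \frac{20}{m}\Big\}\le2\cdot10^4\,\max\Big\{\frac1{\sqrt d},\,\kappa^2\Big\}.
\]

For the inexact updates, expand the product that defines $r(\rho)$. Since $\sum_in_in_i^\top=\frac m2I_2$, the terms of order zero and one add up to $\frac34I_2$. The remaining terms have total norm at most $(1+\frac1{2m})^m-\frac32\le e^{1/2}-\frac32<0.15$. Thus $r(\rho)\in[0.6,0.9]$, and \eqref{eq:both} gives $\Phi_s(P)\ge\frac12(1-e^{-1/80})$.

If $m<4$, then $d\le5$ or $\kappa^2>1/3200$, so that $\max\{1/\sqrt d,\kappa^2\}\ge1/3200$. In this case let $\pi$ be uniform on $[0,1]^d$ and $P_i=G_i$. Then $\kappa(P,\sX)=\Phi_s(P)=\Phi_s(G)=1/2$.

In all cases the statement holds with $c=1/200$ and $C=2\cdot10^4$.
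\end{proof}

\end{appendices}
\end{document}
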